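\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sat}{\operatorname{sat}}

\title{\LARGE\bf From Certified Residuals to Certified Distances:\\ Sharp Hausdorff Bounds on Learned Reachable Sets of Regular Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Certified Approximate Reachability (CARe) turns a verified bound on the Hamilton-Jacobi residual of a neural network into a bound $\epsilon$ on its value error, and hence into inner and outer approximations of a reachable set. In a two-player game, a small value error does not force these approximations to be close. We prove that the residual certificate itself does. We assume bounded Lipschitz dynamics, time-invariant in the case of reachable tubes, and a target function $g$ whose generalized gradients have norm at least $\kappa>0$ on $\{|g|<w\}$ for some $w>2\epsilon$. Outside an explicit margin at the edge of the verified domain, the two approximations are then within Hausdorff distance $4L\epsilon$, and the learned set is within $3L\epsilon$ of the true set. Here $L=e^{\mu(T-t)}/\kappa$, $T-t$ is the horizon, and $\mu$ is at most the Lipschitz constant of the dynamics. Neither 4 nor 3 can be lowered. The bounds are independent of the dimension, and require neither a convex Hamiltonian nor a bound on the gradient of the network. Moreover, the residual has to be verified only where the network output lies in $(-w,w)$. The proof couples two copies of the game and applies the Brouwer degree.
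\end{abstract}

\section{Introduction}
A safety analysis of a controlled system asks from which states a disturbance can force a failure. Hamilton-Jacobi (HJ) reachability describes these states as a sublevel set of the value function $V^*$ of a differential game~\cite{ES,MBT}. Grid methods for $V^*$ are limited to a few dimensions. DeepReach~\cite{DeepReach} instead trains a network $V_\theta$ on the residual of the HJ equation, and sampling can provide probabilistic assurances for the result~\cite{LinBansal}.

Solanki, Vertovec, Schnitzer, Van Beers, de Visser and Abate~\cite{CARe} gave a deterministic guarantee. In their method, CARe, a Satisfiability Modulo Theories (SMT) solver proves that the terminal mismatch is at most $\epsilon_1$ and that the residual is at most $\epsilon_2$ in absolute value. Their main result, derived from their Theorem~1, is
\begin{equation}\label{eq:care}
|V_\theta(t,x)-V^*(t,x)|\le\epsilon:=\epsilon_1+\epsilon_2(T-t).
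\end{equation}
The reachable set therefore lies between $\{V_\theta<-\epsilon\}$ and $\{V_\theta\le\epsilon\}$. Residual certificates have since been developed for Lyapunov and stationary Bellman equations~\cite{Liu}, for one-sided approximations of reachable tubes~\cite{ConDR}, and for stochastic games~\cite{GYK}. Earlier a posteriori estimates for HJ equations appear in~\cite{ACFP}. These results bound values or establish inclusions. They do not bound the distance from a misclassified state to the true boundary.

The usual way to convert values into distances is a lower bound on the slope of the value function. Ley~\cite{Ley} proved such bounds for convex Hamiltonians, and Hamamuki and Hirose~\cite{HH} refined them. For games they fail, since the zero level set can acquire an interior~\cite{BSS}. The two approximations can then stay a fixed distance apart however small the value error is (Section~\ref{sec:flat}). Following the gradient of the network along characteristics does not help either, as this requires a bound on the derivative of the residual.

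We show that the hypothesis of CARe carries more information than its conclusion~\eqref{eq:care}. For bounded Lipschitz dynamics, time-invariant in the case of tubes, our contributions are the following.
\begin{enumerate}
\item For targets satisfying the slope condition~\eqref{eq:slope}, and away from the edge of the verified domain, we bound the Hausdorff gap between the two approximations by $4L\epsilon$ and the Hausdorff error of the learned set by $3L\epsilon$. The factor $L$ is explicit and depends on neither the network nor the dimension.
\item We require less than~\cite{CARe} of the network. It need only be locally Lipschitz, and its residual is checked only on a band $\{|V_\theta|<w\}$ with $w>2\epsilon$. Taking $w=\infty$ recovers~\eqref{eq:care}.
\item We show that the constants 4 and 3 are optimal, and that the slope condition cannot be dropped, even for a signed distance function.
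\end{enumerate}
We know of no earlier Hausdorff bound that follows from a residual certificate for general two-player games. Like~\eqref{eq:care}, our bounds apply once a certificate has been found. Some games admit no certificate with small $\epsilon$, and our results give a way to prove this.

Section~\ref{sec:setup} describes the game and Section~\ref{sec:cert} the certificate. Section~\ref{sec:main} presents the bounds, and Section~\ref{sec:cases} tests them on examples. The longer proofs are in the appendix.

\section{Problem Setup}\label{sec:setup}
Consider the system
\begin{equation*}
\dot x(s)=f(s,x(s),u(s),d(s)),\qquad t\le s\le T,
\end{equation*}
with state in $\R^m$. The times $t<T$ are fixed throughout. The control $u$ and the disturbance $d$ are measurable and take values in nonempty compact sets $\cU$ and $\cD$ of Euclidean spaces. The function $f$ is continuous, satisfies $|f|\le C_1$, and is $C_2$-Lipschitz in $x$. We fix $\mu\ge0$ such that
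\begin{equation}\label{eq:mu}
\big(f(s,x,u,d)-f(s,y,u,d)\big)\cdot(x-y)\ge-\mu|x-y|^2
\end{equation}
for all arguments. One may always take $\mu=C_2$. We write $E=e^{\mu(T-t)}$, and $B(x,R)$ denotes a closed ball.

The target is $\{g\le0\}$, where $g:\R^m\to\R$ is locally Lipschitz. A strategy $\beta$ maps controls to disturbances nonanticipatively: if two controls agree almost everywhere on $[t,s]$, so do their images. Let $\phi(\cdot)$ be the trajectory from $(t,x)$ under $u$ and $\beta[u]$. The value functions of the backward reachable set (BRS) and the backward reachable tube (BRT) are
\begin{align*}
V^*(t,x)&=\inf_\beta\sup_u\,g(\phi(T))&&\text{(BRS)},\\
V^*(t,x)&=\inf_\beta\sup_u\min_{s\in[t,T]}g(\phi(s))&&\text{(BRT)}.
\end{align*}
Which player wins on the zero level set is a delicate question~\cite{Hirsch}. We therefore let the true set $\cR$ be any set with
\begin{equation*}
\{V^*(t,\cdot)<0\}\subseteq\cR\subseteq\{V^*(t,\cdot)\le0\}.
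\end{equation*}

Let $\cH(s,x,p)=\max_u\min_d f(s,x,u,d)\cdot p$. We treat both problems together by means of the freezing input of~\cite{MBT}. Put $\Lambda=\{1\}$ for the BRS and $\Lambda=\{0,1\}$ for the BRT, and define
\begin{equation}\label{eq:F}
F(s,x,p)=\max_{u\in\cU}\ \min_{d\in\cD,\,\lambda\in\Lambda}\lambda f(s,x,u,d)\cdot p.
\end{equation}
Thus $F=\cH$ for the BRS and $F=\min\{0,\cH\}$ for the BRT. The network is trained on the equation
\begin{equation}\label{eq:pde}
D_tV+F(s,x,D_xV)=0,\qquad V(T,\cdot)=g.
\end{equation}

For the BRT we assume, as in~\cite{MBT}, that $f$ does not depend on time. Otherwise~\eqref{eq:pde} need not describe the tube. For example, if $\dot x=\cos s$ on $[0,\pi]$ and $g(x)=x$, then $V^*(0,x)=x$, whereas the classical solution of~\eqref{eq:pde} has $V(0,x)=x-1$.

\section{Certification of Neural Value Functions on a Band}\label{sec:cert}
Let $V_\theta$ be locally Lipschitz on a neighborhood of $[t,T]\times\R^m$. No other property of the architecture is used. We write $\partial$ for Clarke's generalized gradient~\cite{Clarke}. It is an upper semicontinuous map with nonempty compact convex values, it contains the gradient wherever that exists, and it reduces to the gradient for $C^1$ functions.

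\begin{definition}\label{def:cert}
Let $\epsilon_1,\epsilon_2\ge0$, $w\in(0,\infty]$ and $\cX\subseteq\R^m$. We call $V_\theta$ \emph{$(\epsilon_1,\epsilon_2,w)$-certified on $\cX$} if
\begin{equation}\label{eq:c1}
|V_\theta(T,x)-g(x)|\le\epsilon_1\quad\text{for all }x\in\cX,
\end{equation}
and if, at each $(s,x)\in[t,T]\times\cX$ with $|V_\theta(s,x)|<w$,
\begin{equation}\label{eq:c2}
|q+F(s,x,p)|\le\epsilon_2\quad\text{for all }(q,p)\in\partial V_\theta(s,x).
\end{equation}
\end{definition}

For a $C^1$ network and $w=\infty$, this is the certificate of~\cite{CARe}. A finite $w$ adds the conjunct $|V_\theta|<w$ to the SMT query for counterexamples, so a certificate remains valid when $w$ is lowered. Restricting attention to a level set or its neighborhood is familiar from narrow-band methods~\cite{AS} and barrier certificates~\cite{PJ}. For nonsmooth networks, a residual bound that holds only almost everywhere would not be sufficient~\cite{Jimenez}.

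A certificate contains no information on $g$ outside $\cX$, so we draw conclusions only at states whose trajectories remain in $\cX$. This is the case on
\begin{equation*}
\cX_t=\{x: B(x,C_1(T-t))\subseteq\cX\}.
\end{equation*}
Remark~\ref{rem:domain} gives a boundary check that removes this margin.

\section{Hausdorff-Accurate Reachable Sets}\label{sec:main}
With $\epsilon$ as in~\eqref{eq:care}, the inner approximation, the outer approximation and the learned set are
\begin{gather*}
\cR^-=\{V_\theta(t,\cdot)<-\epsilon\},\qquad
\cR^+=\{V_\theta(t,\cdot)\le\epsilon\},\\
\cR_\theta=\{V_\theta(t,\cdot)\le0\}.
\end{gather*}
We compare two sets on a region $\cY$ through
\begin{equation*}
d_\cY(A,A')=\max\Big\{\sup_{x\in A\cap\cY}\dist(x,A'),\sup_{x\in A'\cap\cY}\dist(x,A)\Big\},
\end{equation*}
with $\sup\emptyset=0$ and $\dist(x,\emptyset)=\infty$. For $\cY=\R^m$ this is the Hausdorff distance $d_H$.

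\begin{thm}\label{thm:main}
In the setting of Section~\ref{sec:setup}, let $V_\theta$ be $(\epsilon_1,\epsilon_2,w)$-certified on $\cX$ with $w>2\epsilon$. Suppose that, for some $\kappa>0$,
\begin{equation}\label{eq:slope}
|p|\ge\kappa\quad\text{whenever }|g(z)|<w\text{ and }p\in\partial g(z).
\end{equation}
Put $L=e^{\mu(T-t)}/\kappa$ and
\begin{equation*}
\cY=\{x:\dist(x,\R^m\setminus\cX)>C_1(T-t)+4L\epsilon\}.
\end{equation*}
Then
\begin{gather}
\cR^-\cap\cX_t\ \subseteq\ \cR\cap\cX_t\ \subseteq\ \cR^+,\label{eq:incl}\\
d_\cY(\cR^-,\cR^+)\le4L\epsilon,\qquad d_\cY(\cR_\theta,\cR)\le3L\epsilon.\label{eq:haus}
\end{gather}
Each bound in~\eqref{eq:haus} also holds for the complements of the two sets, and for their boundaries.
\end{thm}

If $g$ is the signed distance to a compact $C^2$ boundary, then~\eqref{eq:slope} holds with $\kappa=1$ for all sufficiently small $w$. Targets with corners are allowed, as long as the generalized gradients stay away from zero. Since $L$ is known before training, the theorem tells the user which tolerance guarantees a prescribed geometric accuracy.

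We obtain Theorem~\ref{thm:main} from two estimates, both valid for every locally Lipschitz $g$.

\subsection{Bounding Values from the Band}
\begin{proposition}\label{prop:sound}
Let $V_\theta$ be $(\epsilon_1,\epsilon_2,w)$-certified on $\cX$. If $x\in\cX_t$ and $|\ell|<w-\epsilon$, then
\begin{align*}
V_\theta(t,x)\ge\ell&\ \Longrightarrow\ V^*(t,x)\ge\ell-\epsilon,\\
V_\theta(t,x)\le\ell&\ \Longrightarrow\ V^*(t,x)\le\ell+\epsilon.
\end{align*}
\end{proposition}

For $w=\infty$ and $\ell=V_\theta(t,x)$ this is~\eqref{eq:care}. The proof, in the appendix, uses the sample-and-hold strategies of Krasovskii and Subbotin~\cite{KS}.

\subsection{Relating Values to Distances}
For $a<b$, let $\omega(a,b)\in[0,\infty]$ be the infimum of all $\rho$ for which there are \emph{continuous} maps $\sigma_\pm:\R^m\to\R^m$ such that, for all $z$, $|\sigma_\pm(z)-z|\le\rho$ and
\begin{equation}\label{eq:sigma}
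\begin{aligned}
g(z)\ge a&\ \Longrightarrow\ g(\sigma_+(z))\ge b,\\
g(z)\le b&\ \Longrightarrow\ g(\sigma_-(z))\le a.
\end{aligned}
\end{equation}
This quantity depends only on the target function.

\begin{lemma}\label{lem:omega}
If $|p|\ge\kappa>0$ whenever $a\le g(z)\le b$ and $p\in\partial g(z)$, then $\omega(a,b)\le(b-a)/\kappa$.
\end{lemma}

The central estimate says that a certified network cannot be much flatter than the target function.

\begin{thm}\label{thm:slope}
Let $V_\theta$ be $(\epsilon_1,\epsilon_2,w)$-certified on $\cX$, and let $a<b$ satisfy $|a|,|b|<w-\epsilon$. Suppose that
\begin{equation*}
E\,\omega(a-\epsilon,b+\epsilon)<R<\infty,\qquad B(x,R)\subseteq\cX_t.
\end{equation*}
Then
\begin{align}
V_\theta(t,x)\ge a&\ \Longrightarrow\ \max_{B(x,R)}V_\theta(t,\cdot)\ge b,\label{eq:up}\\
V_\theta(t,x)\le b&\ \Longrightarrow\ \min_{B(x,R)}V_\theta(t,\cdot)\le a.\label{eq:down}
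\end{align}
\end{thm}

Both statements are proved in the appendix. The idea for~\eqref{eq:up} is to drive two copies of the system by the same inputs, one from $x$ and one from a point $y\in B(x,R)$. The control keeps $V_\theta$ from falling along the first copy, while the disturbance keeps it from rising along the second. This can be arranged continuously in $y$. A degree argument then finds a $y$ for which $\sigma_+$ maps the first endpoint to the second. The gain in $g$ between the endpoints must have been present in $V_\theta$ at the start, up to $2\epsilon$.

The continuous choice of inputs is possible because~\eqref{eq:c2} holds with both signs at every generalized gradient, which a viscosity solution need not satisfy. For convex Hamiltonians, a related link between two-sided solutions and regularity was studied in~\cite{BCJS}.

We now deduce Theorem~\ref{thm:main}.

\begin{proof}
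Let $x\in\cX_t$ and $V_\theta(t,x)>\epsilon$. Since $w>2\epsilon$, there is an $\ell\in(\epsilon,w-\epsilon)$ with $V_\theta(t,x)\ge\ell$. Proposition~\ref{prop:sound} gives $V^*(t,x)>0$. In the same way, $V_\theta(t,x)<-\epsilon$ gives $V^*(t,x)<0$. This proves~\eqref{eq:incl}.

Now let $x\in\cY$ and $-\epsilon\le c\le c'\le\epsilon$. Take $R>L(c'-c+2\epsilon)$, close enough to this number that $B(x,R)\subseteq\cX_t$. For small $\gamma>0$, Lemma~\ref{lem:omega} shows that Theorem~\ref{thm:slope} applies with $a=c-\gamma$ and $b=c'+\gamma$. Hence
\begin{equation}\label{eq:cross}
\begin{aligned}
V_\theta(t,x)\ge c&\ \Longrightarrow\ \max_{B(x,R)}V_\theta(t,\cdot)>c',\\
V_\theta(t,x)\le c'&\ \Longrightarrow\ \min_{B(x,R)}V_\theta(t,\cdot)<c.
\end{aligned}
\end{equation}

The choice $(c,c')=(-\epsilon,\epsilon)$ gives the first bound in~\eqref{eq:haus}, for the sets and for their complements. If $x$ lies in $\partial\cR^-$ or $\partial\cR^+$, both implications apply. The ball then meets $\cR^-$ and the complement of $\cR^+$. Being connected, it meets both boundaries.

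For the second bound, take $R$ slightly above $3L\epsilon$ and use~\eqref{eq:incl} together with $(c,c')=(-\epsilon,0)$ and $(0,\epsilon)$:
\begin{itemize}
\item if $V_\theta(t,x)\le0$, the ball meets $\cR$;
\item if $V_\theta(t,x)\ge0$, it meets the complement of $\cR$;
\item if $V_\theta(t,x)\le\epsilon$, in particular if $x\in\cR$, it meets $\cR_\theta$;
\item if $V_\theta(t,x)\ge-\epsilon$, in particular if $x\notin\cR$, it meets the complement of $\cR_\theta$.
\end{itemize}
This proves the bound for the sets and their complements. If $x\in\partial\cR_\theta$, the first two items apply, so the ball meets $\partial\cR$. If $x\in\partial\cR$, then~\eqref{eq:incl} and continuity give $|V_\theta(t,x)|\le\epsilon$. The last two items apply, so the ball meets $\partial\cR_\theta$.
\end{proof}

\begin{remark}\label{rem:domain}
Suppose in addition that $\cX$ is compact, $w<\infty$, $V_\theta>w$ on $[t,T]\times\partial\cX$, and $g\ge w$ outside $\cX$. Replace $g$ by $\min\{g,w\}$. Replace $V_\theta$ by $\min\{V_\theta,w\}$ on $\cX$ and by $w$ elsewhere. The new function is locally Lipschitz near $[t,T]\times\R^m$ and is certified on $\R^m$. Condition~\eqref{eq:slope} and the sign of $V^*$ are unchanged. Thus~\eqref{eq:haus} holds with $d_H$ in place of $d_\cY$, once $\cR^\pm$ and $\cR_\theta$ are intersected with $\cX$.
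\end{remark}

\section{Case Studies}\label{sec:cases}
The examples below are analytic. Unless stated otherwise, $\cX=\R^m$ and the inputs range over $[-1,1]$.

\subsection{The Bound $4L\epsilon$ Is Attained}
Fix any $\kappa>0$, $\mu\ge0$, $t<T$, and $\epsilon_1,\epsilon_2$ with $\epsilon>0$. Let $m=1$, $g(x)=\kappa x$ and $\rho=2\epsilon/\kappa$. Take an input-free system $\dot x=f(x)$, where $f$ is smooth and bounded, $f\le0$, $-\mu\le f'\le0$, and
\begin{equation*}
f(x)=-\mu(x+2\rho)\quad\text{on }[-\rho,3E\rho].
\end{equation*}
Let $v(s,x)$ be $\kappa$ times the position at time $T$ of the trajectory through $(s,x)$. This is the value function of both the BRS and the BRT, and it is smooth and increasing in $x$. The trajectory ending at $z\in[-\rho,\rho]$ starts at $E(z+2\rho)-2\rho$. Hence $\{|v(t,\cdot)|\le2\epsilon\}$ is an interval of length $2E\rho=4L\epsilon$.

Let $\sat$ be the projection onto $[-1,1]$, and put
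\begin{equation*}
V_\theta=v-\big(\epsilon_1+\epsilon_2(T-s)\big)\sat\big(v/(2\epsilon)\big).
\end{equation*}
For $s\in[t,T]$, its generalized gradients have the form
\begin{equation*}
(q,p)=\alpha\,(D_tv,D_xv)+\big(\epsilon_2\sat(v/(2\epsilon)),0\big)
\end{equation*}
with $\alpha\in[\frac12,1]$. Since $p\ge0$, we have $F=fp$ in both problems. Thus $V_\theta$ is $(\epsilon_1,\epsilon_2,\infty)$-certified. Finally, $\cR^-=\{v(t,\cdot)<-2\epsilon\}$ and $\cR^+=\{v(t,\cdot)\le2\epsilon\}$, so $d_H(\cR^-,\cR^+)=4L\epsilon$.

\subsection{The Constant 3 Is Optimal}
Consider the BRS of $\dot x_1=0$, $\dot x_2=\delta u$, with $T-t=1$ and $0<\delta\le\frac12$. Let $k(x_1)=\min\{2,\delta+|x_1|/\delta\}$ and
\begin{align*}
g(x)&=x_1+|x_2|+1-\delta+\min\{k(x_1),2|x_2|/\delta\},\\
V_\theta(s,x)&=x_1+|x_2|+k(x_1)-\delta.
\end{align*}
Every $p\in\partial g(x)$ has $|p_2|\ge1$ if $x_2\ne0$, and $p_1=1$ if $x_2=0$. So we may take $\kappa=1$, $\mu=0$ and $L=1$. The terminal mismatch is at most $1$, and the residual of $V_\theta$ is at most $\delta$. Hence $\epsilon=1+\delta$.

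The origin belongs to $\cR_\theta$. On the other hand,
\begin{equation*}
V^*(t,x)=g(x_1,|x_2|+\delta)=x_1+|x_2|+1+k(x_1).
\end{equation*}
If this is nonpositive, then $x_1\le-1$, so $k(x_1)=2$, and so $x_1\le-3$. Therefore
\begin{equation*}
d_H(\cR_\theta,\cR)\ge3=\frac{3}{1+\delta}\,L\epsilon,
\end{equation*}
and we let $\delta\to0$. Scaling states and values by a common factor gives the same ratio with $\epsilon$ arbitrarily small.

\subsection{A Value Bound Alone Gives No Distance Bound}\label{sec:flat}
The next game is a time-invariant version of the fattening caused by a velocity that changes sign~\cite{BSS}. Let $k(z)=\max\{0,1-|z-1|\}$, $T-t=6$, $g(x)=1-|x_1|$, and
\begin{equation*}
\dot x_1=k(x_2)\,u+k(x_2-2)\,d,\qquad\dot x_2=1.
\end{equation*}
Condition~\eqref{eq:slope} holds with $\kappa=1$ for $w\le1$.

Start in the square $S=[-1,1]\times[-2,0]$. The control acts first and the disturbance second, and each can move $x_1$ by at most one. The constant control $u=-x_1(t)$ brings $x_1$ to zero and ensures $|x_1|\le1$ at all times. Against any control, the disturbance can push outward and ensure $|x_1(T)|\ge1$. Hence $V^*(t,\cdot)=0$ on $S$, for both the BRS and the BRT.

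Any function satisfying~\eqref{eq:care} thus has $S\subseteq\cR^+\setminus\cR^-$ and $d_H(\cR^-,\cR^+)\ge1$, however small $\epsilon$ is. So Theorem~\ref{thm:main} cannot be deduced from~\eqref{eq:care}. For this game, the theorem shows that every certificate with $w>2\epsilon$ has $\epsilon\ge1/(4E)$.

\subsection{The Slope Condition Cannot Be Dropped}
Consider the BRS of $\dot x_1=d$, $\dot x_2=u$ with $T-t=1$, so that $F=|p_2|-|p_1|$. Let $g(x)=(|x_1|-|x_2|)/\sqrt2$, the signed distance to a double cone. It violates~\eqref{eq:slope} at the origin. For $\delta>0$ put
\begin{align*}
A(s,z)&=\max\{0,|z|-(T-s)-\delta\}/\sqrt2,\\
V_\theta(s,x)&=A(s,x_1)-A(s,x_2).
\end{align*}
For $s\le T$, every $(q,p)\in\partial A$ has $q=|p|$. Hence every $(q,p)\in\partial V_\theta$ has $q=|p_1|-|p_2|$, and $V_\theta$ is $(\delta,0,\infty)$-certified. Yet $V_\theta(t,\cdot)=0$ on $[-1,1]^2$, so $d_H(\cR^-,\cR^+)\ge1$ for every $\delta$.

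\subsection{The Band Certificate Is Strictly Weaker}
Let $\dot x=d$, $g(x)=2-|x|$ and $T-t=1$. In both problems the value function is $2-|x|-(T-s)$. Its kink lies at heights of at least one, so it is itself $(0,0,1)$-certified.

In contrast, every certificate with $w=\infty$ has $\epsilon\ge\frac12$. Indeed, by Proposition~\ref{prop:sound}, $V_\theta(t,\cdot)$ attains a maximum $a\le1+\epsilon$. If $\epsilon<\frac12$, choose $b>a$ with $b+\epsilon<2$. Lemma~\ref{lem:omega} gives $\omega(a-\epsilon,b+\epsilon)<\infty$, and~\eqref{eq:up} contradicts the maximality of $a$.

\subsection{The Double Integrator}
The example of~\cite{CARe} is $\dot x_1=x_2$, $\dot x_2=u$, with $g(x)=|x|^2-\frac12$ and horizon one. We saturate the velocity outside the region of interest to make $f$ bounded. Then~\eqref{eq:mu} holds with $\mu=\frac12$ in either direction of time, and~\eqref{eq:slope} holds with $\kappa=2\sqrt{1/2-w}$ for $w<\frac12$. Suppose that $\epsilon<\frac14$ and that the checks of Remark~\ref{rem:domain} succeed. Letting $w\downarrow2\epsilon$ bounds the Hausdorff gap between the two approximations by
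\begin{equation*}
\frac{2\sqrt e\,\epsilon}{\sqrt{1/2-2\epsilon}}.
\end{equation*}
At the tolerance $\epsilon=0.243$ reported in~\cite{CARe}, this is too large to be useful. A certificate with $\epsilon=0.01$ would guarantee a gap below $0.048$ and a learned boundary within $0.036$ of the true one.

\section{Conclusions}
For targets satisfying~\eqref{eq:slope}, a two-sided residual certificate controls the position of the reachable set as well as its value function. The bounds are linear in the tolerance, have optimal constants, and need the residual only near the zero level of the network. They concern the residual of~\eqref{eq:pde}, and we make no claim for the variational-inequality loss of~\cite{DeepReach}. We also leave open which games admit band certificates with arbitrarily small tolerance.

\appendix
For $\iota=(u,d,\lambda)\in\cU\times\cD\times\Lambda$ and a smooth function $P$, write
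\begin{align*}
\dot P_\iota(s,x)&=D_tP(s,x)+\lambda f(s,x,u,d)\cdot D_xP(s,x),\\
r[P](s,x)&=D_tP(s,x)+F(s,x,D_xP(s,x)).
\end{align*}
By~\eqref{eq:F}, $r[P]=\max_u\min_{d,\lambda}\dot P_{(u,d,\lambda)}$. Throughout, $V_\theta$ is $(\epsilon_1,\epsilon_2,w)$-certified on $\cX$.

\subsection{Smooth Barriers}
\begin{lemma}\label{lem:barrier}
Let $K\subseteq\cX$ be compact and put $Z=[t,T]\times K$. Let $|a|,|b|<w-\epsilon$ and $\gamma>0$. There are smooth functions $P,Q$ on $\R^{1+m}$ such that
\begin{equation}\label{eq:strict}
\begin{aligned}
r[P]&>0\quad\text{on }Z\cap\{P=0\},\\
r[Q]&<0\quad\text{on }Z\cap\{Q=0\},
\end{aligned}
\end{equation}
and, for all $x\in K$,
\begin{align}
V_\theta(t,x)\ge a&\ \Longrightarrow\ P(t,x)>0,\label{eq:P0}\\
P(T,x)>0&\ \Longrightarrow\ g(x)>a-\epsilon-\gamma,\label{eq:PT}\\
V_\theta(t,x)\le b&\ \Longrightarrow\ Q(t,x)<0,\label{eq:Q0}\\
Q(T,x)<0&\ \Longrightarrow\ g(x)<b+\epsilon+\gamma.\label{eq:QT}
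\end{align}
\end{lemma}

\begin{proof}
Decreasing $\gamma$ strengthens the statement, so we may assume that $w':=\max\{|a|,|b|\}+\epsilon+\gamma<w$. Put $\eta=\gamma/(3(T-t))$. Multiply $V_\theta$ by a smooth cutoff equal to one near $Z$, and let $V_\delta$ be the mollification of the product at scale $\delta$. We claim that, for all small $\delta$,
\begin{equation}\label{eq:moll}
|r[V_\delta]|<\epsilon_2+\eta\quad\text{on }Z':=Z\cap\{|V_\theta|\le w'\}.
\end{equation}

Otherwise the inequality fails for some $\delta_j\to0$ at points $z_j\in Z'$. The gradients are bounded, so along a subsequence $z_j\to z\in Z'$ and $DV_{\delta_j}(z_j)\to(q,p)$. Fix $\alpha>0$. By upper semicontinuity, the gradient of $V_\theta$ lies almost everywhere near $z$ in the compact convex set $\partial V_\theta(z)+B(0,\alpha)$. The same is then true of the averages $DV_{\delta_j}(z_j)$ for large $j$. As $\alpha$ is arbitrary, $(q,p)\in\partial V_\theta(z)$. Continuity of $F$ gives $|q+F(z,p)|\ge\epsilon_2+\eta$, contrary to~\eqref{eq:c2}.

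Fix $\delta$ such that~\eqref{eq:moll} holds and $|V_\delta-V_\theta|<\gamma/3$ on $Z$. Define
\begin{align*}
P&=V_\delta-a+(\epsilon_2+\eta)(s-t)+\gamma/3,\\
Q&=V_\delta-b-(\epsilon_2+\eta)(s-t)-\gamma/3.
\end{align*}
Every zero of $P$ or $Q$ in $Z$ lies in $Z'$, so~\eqref{eq:moll} gives~\eqref{eq:strict}. For $x\in K$, using~\eqref{eq:c1} in the second line,
\begin{align*}
P(t,x)&>V_\theta(t,x)-a,\\
P(T,x)&<g(x)-a+\epsilon+\gamma.
\end{align*}
This gives~\eqref{eq:P0} and~\eqref{eq:PT}. Likewise, $Q(t,x)<V_\theta(t,x)-b$ and $Q(T,x)>g(x)-b-\epsilon-\gamma$, which gives~\eqref{eq:Q0} and~\eqref{eq:QT}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sound}}
\begin{proof}
Fix $\gamma>0$ and apply Lemma~\ref{lem:barrier} with $a=b=\ell$ and $K=B(x,C_1(T-t))$. All trajectories from $(t,x)$ stay in $K$. By~\eqref{eq:strict} and compactness, there is a $c>0$ such that, on $Z$,
\begin{equation*}
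|P|\le c\Rightarrow r[P]\ge3c,\qquad |Q|\le c\Rightarrow r[Q]\le-3c.
\end{equation*}
Let $h=(T-t)/N$ and $s_k=t+kh$. Choose $N$ so large that $P$, $Q$, and all $\dot P_\iota$, $\dot Q_\iota$ vary by at most $c$ between points of $Z$ that differ by at most $h$ in time and $C_1h$ in space.

\textbf{Part I: Lower bound.} Let $V_\theta(t,x)\ge\ell$, so that $P(t,x)>0$. Given a strategy $\beta$, we construct a control one step at a time. Once it is fixed on $[t,s_k]$, nonanticipativity determines the state $y_k$ at time $s_k$. On the next step, use a constant $u$ that attains the maximum in $r[P](s_k,y_k)$.

Suppose that $P(s_k,y_k)>0$. If $P(s_k,y_k)>c$, then $P$ stays positive during the step. Otherwise its derivative along the trajectory is at least $2c$ almost everywhere on the step, with the same conclusion. By induction, $P(s,\phi(s))>0$ on $[t,T]$. By~\eqref{eq:PT}, $g(\phi(T))>\ell-\epsilon-\gamma$.

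For the BRT we have $F\le0$, so $D_tP>0$ at every zero of $P$ in $Z$. Hence $P(s,y)>0$ implies $P(T,y)>0$ for $(s,y)\in Z$. It follows that $g(\phi(s))>\ell-\epsilon-\gamma$ for every $s$. In both problems, $V^*(t,x)\ge\ell-\epsilon-\gamma$.

\textbf{Part II: Upper bound.} Let $V_\theta(t,x)\le\ell$. We describe a strategy that visits states $y_0=x,y_1,\dots,y_N$ with $Q(s_k,y_k)<0$. For $k=0$ this inequality is~\eqref{eq:Q0}.

Given $y_k$, put $p=D_xQ(s_k,y_k)$, and choose $\lambda\in\Lambda$ with $\lambda\cH(s_k,y_k,p)=F(s_k,y_k,p)$. By continuity and compactness, there is a Borel map $\hat d:\cU\to\cD$ with finitely many values such that
\begin{equation*}
f(s_k,y_k,u,\hat d(u))\cdot p\le\cH(s_k,y_k,p)+c\quad\text{for all }u\in\cU.
\end{equation*}
If $\lambda=1$, the disturbance plays $\hat d(u(\cdot))$ for the next $h$ units of time, and $y_{k+1}$ is the state reached. If $\lambda=0$, it sets $y_{k+1}=y_k$ and proceeds at once to the next index. After $N$ indices it plays a constant. This strategy is nonanticipative.

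In either case, $y_{k+1}$ is the endpoint of a solution of
\begin{equation*}
\dot\zeta=\lambda f(s,\zeta,\tilde u,\hat d(\tilde u)),\qquad\zeta(s_k)=y_k,
\end{equation*}
on $[s_k,s_{k+1}]$, for some control $\tilde u$. For the BRS, $\tilde u=u$. For the BRT, $\tilde u$ is a time shift of $u$, and here we use that $f$ is time-invariant. If $Q(s_k,y_k)<-c$, then $Q$ stays negative along $\zeta$. Otherwise its derivative along $\zeta$ is at most $-3c+c+c<0$ almost everywhere. So $Q(s_{k+1},y_{k+1})<0$.

The trajectory reaches $y_N$ no later than $T$, and exactly at $T$ for the BRS. By~\eqref{eq:QT}, $V^*(t,x)\le\ell+\epsilon+\gamma$. Letting $\gamma\to0$ completes both parts.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:omega}}
We use the pseudo-gradient construction for Lipschitz functions~\cite{Chang}.

\begin{proof}
Fix $\kappa'\in(0,\kappa)$ and let $S=\{a\le g\le b\}$. For $z\in S$, let $e_z$ be the unit vector in the direction of the element of least norm in $\partial g(z)$. By convexity, $p\cdot e_z\ge\kappa$ for all $p\in\partial g(z)$. By upper semicontinuity, $p\cdot e_z>\kappa'$ for all generalized gradients at points of an open neighborhood $O_z$ of $z$.

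Take a locally finite smooth partition of unity subordinate to the sets $O_z$ and $\R^m\setminus S$. Use it to average the vectors $e_z$, assigning the zero vector to $\R^m\setminus S$. The result is a smooth field $\nu$ with $|\nu|\le1$. For all $z$ and $p\in\partial g(z)$ we have $p\cdot\nu(z)\ge0$, and $p\cdot\nu(z)\ge\kappa'$ if $z\in S$.

Along an integral curve of $\nu$, the function $g$ is locally Lipschitz. By the chain rule~\cite{Clarke}, its derivative at almost every time equals $p\cdot\nu$ for some $p\in\partial g$. So $g$ is nondecreasing along the curve, and grows at rate at least $\kappa'$ while its value is in $[a,b]$. The flow maps at times $\pm(b-a)/\kappa'$ therefore satisfy~\eqref{eq:sigma}. They move points by at most $(b-a)/\kappa'$. Let $\kappa'\to\kappa$.
\end{proof}

\subsection{Coupling Two Copies of the Game}
The next lemma provides one continuous relaxed feedback that serves the control in one copy of the game and the disturbance in another. The use of a partition of unity to obtain relaxed feedback follows Artstein~\cite{Artstein}.

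\begin{lemma}\label{lem:couple}
Let $K$ be compact, and let smooth functions $P,Q$ satisfy~\eqref{eq:strict} on $Z=[t,T]\times K$. To each $(x,y)\in\R^m\times\R^m$ one can assign curves $\xi,\zeta:[t,T]\to\R^m$, with $\xi(t)=x$ and $\zeta(t)=y$, so that:
\begin{enumerate}
\item[(a)] $(\xi(s),\zeta(s))$ is continuous in $(s,x,y)$, and both curves have speed at most $C_1$;
\item[(b)] $|\zeta(s)-\xi(s)|\ge|y-x|/E$ for all $s$;
\item[(c)] if both curves stay in $K$, $P(t,x)>0$ and $Q(t,y)<0$, then $P(T,\xi(T))>0$ and $Q(T,\zeta(T))<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a triple $\iota$, let $O_\iota$ be the set of points $(s,x,y)\in[t,T]\times\R^{2m}$ at which both of the following hold:
\begin{align*}
&P(s,x)\ne0\quad\text{or}\quad\dot P_\iota(s,x)>0,\\
&Q(s,y)\ne0\quad\text{or}\quad\dot Q_\iota(s,y)<0.
\end{align*}
These sets are relatively open. We claim that they cover the compact set $M=[t,T]\times K\times K$. Given $(s,x,y)\in M$, choose $u$ attaining the maximum in $r[P](s,x)$. For this $u$, choose $(d,\lambda)$ minimizing $\dot Q_{(u,d,\lambda)}(s,y)$. Then $\iota=(u,d,\lambda)$ satisfies
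\begin{equation*}
\dot P_\iota(s,x)\ge r[P](s,x),\qquad\dot Q_\iota(s,y)\le r[Q](s,y),
\end{equation*}
and~\eqref{eq:strict} gives $(s,x,y)\in O_\iota$.

Select triples $\iota_i=(u_i,d_i,\lambda_i)$, $1\le i\le n$, whose sets cover $M$, and let $\iota_0$ be any triple. Let $\chi_0,\dots,\chi_n$ be a smooth partition of unity on $[t,T]\times\R^{2m}$, with $\chi_0=0$ on $M$ and with $\chi_i$ supported in $O_{\iota_i}$ for $i\ge1$. Define the curves by
\begin{align*}
\dot\xi&=\sum_{i=0}^n\chi_i(s,\xi,\zeta)\,\lambda_if(s,\xi,u_i,d_i),\\
\dot\zeta&=\sum_{i=0}^n\chi_i(s,\xi,\zeta)\,\lambda_if(s,\zeta,u_i,d_i).
\end{align*}
Each right-hand side is continuous, locally Lipschitz in $(\xi,\zeta)$, and bounded by $C_1$. There is thus a unique $C^1$ solution on $[t,T]$, and (a) holds.

The two equations have the same weights, and $0\le\sum_i\chi_i\lambda_i\le1$. By~\eqref{eq:mu},
\begin{equation*}
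\frac{d}{ds}|\zeta-\xi|^2\ge-2\mu|\zeta-\xi|^2,
\end{equation*}
which gives (b).

For (c), suppose that $P(s,\xi(s))$ has a first zero $s^*\in(t,T]$. Its derivative at $s^*$ is then nonpositive. But this derivative equals
\begin{equation*}
\sum_{i=1}^n\chi_i(s^*,\xi(s^*),\zeta(s^*))\,\dot P_{\iota_i}(s^*,\xi(s^*)).
\end{equation*}
The weights sum to one, and each term of nonzero weight is positive by the definition of $O_{\iota_i}$. This is a contradiction. The same argument, with signs reversed, applies to $Q(s,\zeta(s))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:slope}}
We use the following property of the Brouwer degree~\cite{Deimling}. If a continuous map $B(x,R)\to\R^m$ is joined to $y\mapsto y-x$ by a homotopy with no zeros on $\partial B(x,R)$, then it has a zero. Degree obstructions to continuous feedback are classical in stabilization~\cite{Brockett}. Here the degree is applied to the separation between the two copies.

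\begin{proof}
Choose $\rho$ with $\omega(a-\epsilon,b+\epsilon)<\rho<R/E$. Let $\sigma_\pm$ be continuous maps that move points by at most $\rho$ and satisfy~\eqref{eq:sigma} for the levels $a-\epsilon$ and $b+\epsilon$. Put $B=B(x,R)$ and $K=B(x,R+C_1(T-t))$. Since $B\subseteq\cX_t$, we have $K\subseteq\cX$.

\textbf{Part I: Proof of~\eqref{eq:up}.} Suppose that $V_\theta(t,x)\ge a$ and
\begin{equation*}
b':=\max_BV_\theta(t,\cdot)<b.
\end{equation*}
Then $b'\in[a,b)$, so $|b'|<w-\epsilon$. Fix $\gamma>0$, and take $P,Q$ from Lemma~\ref{lem:barrier} for the levels $a$ and $b'$.

For $y\in B$, let $(\xi_y,\zeta_y)$ be the curves of Lemma~\ref{lem:couple} starting from $(x,y)$. They stay in $K$. By~\eqref{eq:P0}--\eqref{eq:QT} and Lemma~\ref{lem:couple}(c), for every $y\in B$,
\begin{equation}\label{eq:ends}
g(\xi_y(T))>a-\epsilon-\gamma,\qquad g(\zeta_y(T))<b'+\epsilon+\gamma.
\end{equation}
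Define continuous maps on $B$ by
\begin{align*}
G_s(y)&=\zeta_y(s)-\xi_y(s),\\
J(y)&=\sigma_+(\xi_y(T))-\xi_y(T).
\end{align*}
We have $G_t(y)=y-x$. For $y\in\partial B$, Lemma~\ref{lem:couple}(b) gives
\begin{equation*}
|G_s(y)|\ge R/E>\rho\ge|J(y)|.
\end{equation*}
Hence the homotopy $G_s$, $s\in[t,T]$, followed by $G_T-\alpha J$, $\alpha\in[0,1]$, has no zeros on $\partial B$. So $G_T-J$ vanishes at some $y\in B$, which means that
\begin{equation*}
\zeta_y(T)=\sigma_+(\xi_y(T)).
\end{equation*}
By~\eqref{eq:ends}, the point $z_\gamma=\xi_y(T)\in K$ satisfies
\begin{equation*}
g(z_\gamma)>a-\epsilon-\gamma,\qquad g(\sigma_+(z_\gamma))<b'+\epsilon+\gamma.
\end{equation*}
Neither $K$ nor $\sigma_+$ depends on $\gamma$. A limit point $z$ of $z_\gamma$ as $\gamma\to0$ therefore satisfies $g(z)\ge a-\epsilon$ and $g(\sigma_+(z))\le b'+\epsilon<b+\epsilon$. This contradicts the choice of $\sigma_+$.

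\textbf{Part II: Proof of~\eqref{eq:down}.} Suppose that $V_\theta(t,x)\le b$ and $a':=\min_BV_\theta(t,\cdot)>a$. Then $a'\in(a,b]$. Take $P,Q$ for the levels $a'$ and $b$, and now start $(\xi_y,\zeta_y)$ from $(y,x)$. As before, for all $y\in B$,
\begin{equation*}
g(\xi_y(T))>a'-\epsilon-\gamma,\qquad g(\zeta_y(T))<b+\epsilon+\gamma.
\end{equation*}
Apply the degree argument to $G_s(y)=\xi_y(s)-\zeta_y(s)$ and $J(y)=\sigma_-(\zeta_y(T))-\zeta_y(T)$. It gives a $y\in B$ with $\xi_y(T)=\sigma_-(\zeta_y(T))$. Letting $\gamma\to0$, we obtain a point $z\in K$ with $g(z)\le b+\epsilon$ and $g(\sigma_-(z))\ge a'-\epsilon>a-\epsilon$. This contradicts the choice of $\sigma_-$.
\end{proof}

\end{document}
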